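# The Hilbert Sinkhorn Divergence with a Gaussian Kernel Is Indefinite but Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels built from the Sinkhorn divergence are used to classify images, shapes and other data represented by probability measures. However, the usual approximation theory requires positive definiteness, so existing guarantees mostly concern surrogates. In this paper, we study the Hilbert Sinkhorn divergence (HSD) itself, with a Gaussian ground kernel on a compact set $\mathcal X\subset\mathbb R^d$ and any fixed regularization $\epsilon>0$. We prove that linear combinations of HSDs to point-cloud templates approximate every continuous functional of a probability measure on $\mathcal X$. No nonlinearity is needed, in contrast to the squared Euclidean cost. The exponentiated HSD kernels are also universal, at every fixed bandwidth. When $\mathcal X$ has nonempty interior, we show that no nonconstant real-analytic function of the HSD is positive definite. If moreover $d\ge2$, then $N$ templates in $\mathbb R^d$ approximate Lipschitz functionals at the best rate available to any $N$ features, up to a power of $\log\log N$. As applications, the expected HSD identifies the law of a random measure, and an $\ell^1$ support vector machine with suitable random templates is strongly consistent.

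## 1. Introduction

Optimal transport compares distributions through the geometry of their sample space, and entropic regularization makes the comparison cheap [4]. Li, Wang, Li, Pang and Xu [12] combined this regularization with transport in a reproducing kernel Hilbert space (RKHS) [20]. They called the result the Hilbert Sinkhorn divergence $\mathcal S_{\mathcal H,\epsilon}$. With a Gaussian ground kernel, they used $\exp(-\mathcal S_{\mathcal H,\epsilon}^2/\sigma^2)$ to classify images and persistence diagrams. They suggested that its accuracy comes from higher-order statistical information retained by the embedding. We show that all such information is retained, and that it can be extracted linearly.

**Related work.** Earlier results on transport kernels fall into three groups. The first concerns definiteness. The distances $W_1$ and $W_2$ are not Hilbertian over $\mathbb R^d$ for $d\ge2$ [17, §8.3]. The square root of the debiased Euclidean Sinkhorn divergence can violate the triangle inequality [10]. In practice, indefinite transport kernels are often replaced by positive approximations [5].

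The second group obtains universality by changing the distance to a Hilbertian one. Examples use kernel mean embeddings [3], sliced Wasserstein distances [14], and entropic potentials relative to a reference measure [1]. These theorems do not apply to the transport cost between the two inputs.

The third group uses transport costs to templates as features [18, 2]. The closest result known to us is Theorem 1 of [2]. It proves that sigmoids of $W_2^2$, with adjustable biases, approximate continuous functions on compact sets of point clouds *of a fixed cardinality*. That input space is finite dimensional, and the nonlinearity is essential.

**Motivations.** Consider the functions $\mu\mapsto\sum_i a_i\mathcal S_{\mathcal H,\epsilon}(\mu,\nu_i)$. Two neighboring models are very limited. With the squared Euclidean cost, the restrictions of these functions to Dirac masses span at most $d+2$ dimensions. With a kernel cost and $\epsilon=\infty$, the functions are affine in $\mu$. We ask what can be represented when a kernel cost and a finite regularization are used together.

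**Contributions.** For a Gaussian ground kernel of any width, a compact $\mathcal X\subset\mathbb R^d$ and any $\epsilon>0$, we obtain the following.

- The HSD itself and the kernel of [12] are universal on the space of *all* probability measures on $\mathcal X$ (Thm. 1). The templates may be confined to any open ball. The key is an exact Taylor coefficient of the divergence, which is given by a Catalan number (Prop. 1).
- If $\mathcal X$ has nonempty interior, no nonconstant real-analytic function of the HSD is even conditionally positive definite (Thm. 3). If also $d\ge2$, the HSD approximates Lipschitz functionals at a nearly optimal rate, with templates allowed outside $\mathcal X$ (Thm. 2).
- The expected HSD identifies laws of random measures (Corollary 1). An $\ell^1$ support vector machine is strongly consistent under a support condition on its templates (Thm. 5).

We also treat other kernels with $k(x,x)=1$. If templates may lie in the RKHS, the HSD is universal exactly when $k$ is characteristic (Thm. 4).

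Extracting monomials by differentiating in the parameters is a classical device for neural networks [11, 15]. Here it meets two obstacles. There may be no activation function to differentiate, and each template atom offers only $d$ parameters. Sections 3.1 and 3.2 remove them in turn.

## 2. Preliminary

Let $\mathcal X\subset\mathbb R^d$ be nonempty and compact. The space $\mathbb P(\mathcal X)$ of probability measures is compact in the weak topology, which is metrized by the Euclidean Wasserstein distance $W_1$. We write $\mu(v)=\int v\,d\mu$ and use $\|\cdot\|$ for supremum norms. Except in Section 4.4,
$$k(x,y)=\exp(-|x-y|^2/\tau^2).$$
The parameters $\tau,\epsilon>0$ are fixed.

**Definition 1 (Hilbert Sinkhorn divergence [12])** *For probability measures $\mu,\nu$,*
$$\mathcal S(\mu,\nu)=\mathcal S_{\mathcal H,\epsilon}(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\big(k(x,x)+k(y,y)-2k(x,y)\big)\,d\pi+\epsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$
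*where $\Pi(\mu,\nu)$ is the set of couplings.*

This function takes values in $[0,2]$ and is jointly weakly continuous on measures over a compact set [7]. For positive weights $q_0,\dots,q_m$ with sum one and bounded real functions $u_0,\dots,u_m$, put
$$\Gamma_\mu(u)=\min_{b\in\mathbb R^{m+1}}\Big\{\mu(\log D)-\sum_iq_ib_i\Big\},\qquad D=\sum_iq_ie^{u_i+b_i}.\tag{1}$$
The objective is convex, and its minimizers are the solutions of
$$\mu\big(e^{u_i+b_i}/D\big)=1,\qquad i=0,\dots,m.\tag{2}$$
The semi-dual formula of entropic transport [9] reads
$$\mathcal S\Big(\mu,\sum_iq_i\delta_{y_i}\Big)=2-\epsilon\,\Gamma_\mu(u_{y_0},\dots,u_{y_m}),\qquad u_y=\tfrac2\epsilon k(\cdot,y)\big|_{\mathcal X}.\tag{3}$$

By (1) and (2), $\Gamma_\mu$ is 1-Lipschitz for $\max_i\|u_i\|$, and adding a constant $t$ to $u_i$ adds $q_it$ to its value. Indices carrying the same function may be merged. We allow an *atom at infinity* in (3) by setting $u_\infty=0$. It is a limit of ordinary atoms, uniformly in $\mu\in\mathbb P(\mathcal X)$.

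Throughout, $F:\mathbb R\to\mathbb R$ is real-analytic and $K_F=F\circ\mathcal S$. The kernel of [12] has $F(z)=e^{-z^2/\sigma^2}$.

**Definition 2 (Templates and universality)** *A template is a compactly supported probability measure on $\mathbb R^d$. An $n$-cloud is a template $\nu_{\mathbf y}=\frac1n\sum_{i=1}^n\delta_{y_i}$.*

*A family $\mathcal T$ of templates is **ample** if, for infinitely many $n$, it contains $\nu_{\mathbf y}$ for all $\mathbf y$ in a subset of $(\mathbb R^d)^n$ of positive Lebesgue measure.*

*The kernel $K_F$ is **universal over $\mathcal T$** if the span of $\{K_F(\cdot,\nu):\nu\in\mathcal T\}$ is dense in $C(\mathbb P(\mathcal X))$.*

For example, the clouds in any open ball form an ample family. If $\mathcal X$ has nonempty interior, then $\mathbb P(\mathcal X)$ is ample.

## 3. Moment expansion of the Hilbert Sinkhorn divergence

In this section, we extract polynomial functionals of $\mu$ from the divergence. Section 3.1 computes a mixed derivative with respect to the cost. Section 3.2 approximates that derivative using actual templates. Proofs for this section and the following ones are collected in the supplement.

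### 3.1. Formulation

For $m\ge1$, define
$$\Psi_\mu(u_1,\dots,u_m)=F\big(2-\epsilon\Gamma_\mu(0,u_1,\dots,u_m)\big),$$
$$L_m^F(\mu;v_1,\dots,v_m)=\partial_{t_1}\cdots\partial_{t_m}\Psi_\mu(t_1v_1,\dots,t_mv_m)\big|_{t=0}.$$
With the Catalan numbers $\mathrm{Cat}_j=\frac1{j+1}\binom{2j}{j}$, let
$$\gamma(s)=\sum_{j\ge1}\mathrm{Cat}_{j-1}\frac{s^j}{j},\qquad |s|<\tfrac14.$$

**Proposition 1 (Moment expansion)** *There are $r_0,M>0$, depending only on $F$ and $\epsilon$, such that the following hold on every probability space.*

*(a) $\Psi_\mu$ extends holomorphically to complex functions with $\max_i\|u_i\|\le r_0$, and $|\Psi_\mu|\le M$ there.*

*(b) With $\mathsf p$ ranging over the partitions of $\{1,\dots,m\}$,*
$$L_m^F(\mu;v)=\sum_{\mathsf p}a_{\mathsf p}\prod_{B\in\mathsf p}\mu\Big(\prod_{i\in B}v_i\Big).\tag{4}$$
*The coefficients do not depend on the space, on $\mu$ or on $v$. They satisfy $|a_{\mathsf p}|\le M(m/r_0)^m$.*

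*(c) The coefficient of $\mu(v_1)\cdots\mu(v_m)$ is*
$$q_1\cdots q_m\,\frac{d^m}{ds^m}F\big(2-\epsilon\gamma(s)\big)\Big|_{s=0}.\tag{5}$$

For $F(z)=z$, the coefficient (5) is $-\epsilon\,q_1\cdots q_m(m-1)!\,\mathrm{Cat}_{m-1}$, which never vanishes. Thus the transport problem alone produces a nonlinearity of every degree.

### 3.2. Discrete templates

The directions $v_i$ in (4) are arbitrary, whereas a template supplies only the functions $u_y$. Distant atoms close this gap. Their linear effects approximate any Fourier mode $e_\xi(x)=e^{\mathrm i\langle\xi,x\rangle}$, while their nonlinear effects are negligible. From now on, constants $c,C$ may depend on $\mathcal X,\tau,\epsilon$ and $F$.

**Lemma 1** *For all large $R$ there is a set $Y_R\subset\mathbb R^d$ of at most $CR^d$ points, with $\|u_y\|\le e^{-R^2/2}$ for $y\in Y_R$, that has the following property. For every $|\xi|\le R$ there are $c_y\in\mathbb C$ such that*
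$$\Big\|\sum_{y\in Y_R}c_yu_y-e_\xi\Big\|\le e^{-R},\qquad\sum_{y\in Y_R}|c_y|\,\|u_y\|\le e^{CR}.$$

Let $V_{n,R}$ be the complex span of the functions $K_F(\cdot,\nu)$, where $\nu$ is an $n$-cloud with atoms in $Y_R\cup\{\infty\}$.

**Proposition 2 (Discretization error)** *Let $1\le m<n$ and $q_1=\dots=q_m=1/n$. If $R\ge Cm$ and $|\xi_i|\le R$ for all $i$, then, in the supremum norm on $\mathbb P(\mathcal X)$,*
$$\operatorname{dist}\big(L_m^F(\cdot\,;e_{\xi_1},\dots,e_{\xi_m}),\,V_{n,R}\big)\le C^me^{-R}.$$

## 4. Theoretical properties

We now establish *universality*, an *approximation rate* and *indefiniteness*. We then consider other ground kernels.

### 4.1. Universality

Put $Q_m(x)=\frac{d^m}{ds^m}e^{x\gamma(s)}\big|_{s=0}$. This polynomial is monic of degree $m$ and has nonnegative coefficients. For $m\ge1$, its constant term is zero and its linear coefficient is positive.

**Definition 3 (Admissible function)** *$F$ is admissible if $Q_m(-\epsilon\frac d{dz})F\not\equiv0$ for every $m\ge0$.*

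Every nonconstant polynomial is admissible, because for $m\ge1$ the operator lowers its degree by exactly one. So is $e^{-z/\sigma}$ for $\sigma>0$, because $Q_m(\epsilon/\sigma)>0$. So is every $F$ that solves no nontrivial homogeneous linear differential equation with constant coefficients, such as $e^{-z^2/\sigma^2}$.

**Theorem 1 (Universality)** *If $F$ is admissible and $\mathcal T$ is ample, then $K_F$ is universal over $\mathcal T$. In particular, for all fixed $\epsilon,\tau,\sigma>0$, each of*
$$\mathcal S_{\mathcal H,\epsilon},\qquad\exp(-\mathcal S_{\mathcal H,\epsilon}/\sigma),\qquad\exp(-\mathcal S_{\mathcal H,\epsilon}^2/\sigma^2)$$
*is universal over every ample family.*

The approximation is uniform over all of $\mathbb P(\mathcal X)$, including discrete and singular measures.

### 4.2. Approximation rate

Let $\mathcal L$ be the set of functionals $\Phi:\mathbb P(\mathcal X)\to[-1,1]$ that are 1-Lipschitz for $W_1$. For continuous features $f_1,\dots,f_N$, define
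$$\mathcal E(f_1,\dots,f_N)=\sup_{\Phi\in\mathcal L}\ \inf_{a\in\mathbb R^N}\Big\|\Phi-\sum_ia_if_i\Big\|.$$

**Theorem 2 (Nearly optimal rate)** *Let $d\ge2$ and let $\mathcal X$ have nonempty interior. For all large $N$ there are clouds $\nu_1,\dots,\nu_N$ in $\mathbb R^d$, each with at most $\log N$ atoms, such that*
$$\mathcal E\big(\mathcal S(\cdot,\nu_1),\dots,\mathcal S(\cdot,\nu_N)\big)\le C\,\frac{(\log\log N)^{3/2}}{(\log N)^{1/d}}.$$
*Any $N$ continuous features satisfy $\mathcal E(f_1,\dots,f_N)\ge c\,(\log N)^{-1/d}$.*

The logarithmic rate therefore reflects the size of $\mathbb P(\mathcal X)$. The theorem counts features. Its construction uses distant atoms and large coefficients, and we make no claim of numerical stability.

### 4.3. Indefiniteness

A symmetric kernel $K$ is *conditionally positive definite* if $\sum_{i,j}a_ia_jK(\mu_i,\mu_j)\ge0$ whenever $\sum_ia_i=0$. At $\epsilon=\infty$, both $-\mathcal S$ and $e^{-\mathcal S/\sigma}$ have this property. It fails at every finite regularization.

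**Theorem 3 (Indefiniteness)** *Let $\mathcal X$ have nonempty interior. For all $\epsilon,\tau>0$ and every nonconstant real-analytic $F:\mathbb R\to\mathbb R$, the kernel $K_F$ is not conditionally positive definite on $\mathbb P(\mathcal X)$. The failure occurs on measures with two atoms.*

Subtracting $\frac12\mathcal S(\mu,\mu)+\frac12\mathcal S(\nu,\nu)$ does not affect conditional definiteness. Hence, on such $\mathcal X$, the debiased HSD is never a squared Hilbert distance. In particular, Thm. 1 lies outside the framework of [3].

### 4.4. Other ground kernels

Let $\phi(x)=k(\cdot,x)$ be the feature map into the RKHS $\mathcal H$, and let $\phi_*\mu$ be the push-forward of $\mu$. As in [12], $\mathcal S_\epsilon$ denotes entropic transport on $\mathcal H$ with cost $\|h-h'\|_{\mathcal H}^2$. The kernel is *characteristic* if $\mu\mapsto\int\phi\,d\mu$ is injective.

**Theorem 4 (Other kernels)**

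*(a) Let $k$ be a continuous positive definite kernel on a compact metric space $\mathcal X$, with $k(x,x)=1$. Let $\nu$ range over the finitely supported probability measures on $\mathcal H$. The functions $\mu\mapsto\mathcal S_\epsilon(\phi_*\mu,\nu)$ span a dense subspace of $C(\mathbb P(\mathcal X))$ if and only if $k$ is characteristic.*

*(b) Let $\mathcal X\subset\mathbb R^d$ be compact. Let $k(x,y)=\kappa(x-y)$ be a Matérn kernel, with $\kappa(0)=1$ and $\hat\kappa(\xi)\propto(a^2+|\xi|^2)^{-s}$, where $a>0$ and $s>d/2$. If $s$ is not an integer and $F$ is admissible, then $K_F$ is universal over the family of all clouds in $\mathbb R^d$.*

Part (b) includes the Laplace kernel in even dimensions.

## 5. Applications

### 5.1. Classification

The usual support vector machine (SVM) need not be a convex problem for an indefinite kernel, so we use its $\ell^1$ version. Let $(\mu_i,\ell_i,\nu_i)$ be i.i.d. in $\mathbb P(\mathcal X)\times\{\pm1\}\times\mathbb P(\mathcal X)$. These are inputs, labels and templates, with arbitrary dependence within a triple. Let $f_N$ minimize $\frac1N\sum_{i\le N}(1-\ell_if(\mu_i))_+$ over
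$$\mathcal F_N=\Big\{\sum_{i\le N}a_iK_F(\cdot,\nu_i):\ \sum_i|a_i|\le N^{1/5}\Big\}.$$
This is a linear program.

**Theorem 5 (Strong consistency)** *Suppose that $F$ is admissible and the support of the law of $\nu_1$ is ample. Then the misclassification probability of $\operatorname{sign}f_N$ converges almost surely to the Bayes error.*

If the inputs are clouds of unbounded random size, whose points have a joint density given the size, we may take $\nu_i=\mu_i$. The machine then uses the uncorrected Gram matrix.

For other data, such as normalized images or persistence diagrams, enlarge $\mathcal X$ to a ball and draw templates of that kind independently. Consistency then holds for every data distribution on $\mathbb P(\mathcal X)\times\{\pm1\}$.

### 5.2. Comparing populations of distributions

Distance-based tests usually identify a law through an assumption of strong negative type [6]. Thm. 3 rules this out for the debiased HSD. Identification nevertheless follows from Thm. 1 with $F(z)=z$.

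**Corollary 1** *Let $\Lambda_1,\Lambda_2$ be Borel probability laws on $\mathbb P(\mathcal X)$. If*
$$\int\mathcal S(\mu,\nu)\,d\Lambda_1(\mu)=\int\mathcal S(\mu,\nu)\,d\Lambda_2(\mu)$$
*for all $\nu$ in an ample family, then $\Lambda_1=\Lambda_2$.*

Thus the objective function of the HSD barycenter problem determines the entire population.

## 6. Conclusion

With a Gaussian ground kernel and $\epsilon>0$, the HSD is universal on measures over any compact subset of $\mathbb R^d$, although it is indefinite whenever that set has interior. This gives a precise form to the expressive advantage over the Euclidean divergence suggested in [12]. Our method does not cover $\epsilon=0$, templates restricted to a fixed finite grid, or rates with bounded coefficients.

## Supplement

We write $\beta=2/\epsilon$. For the Gaussian kernel we rescale $\mathcal X$ so that $\tau=1$, which changes only constants.

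### A. Proof of Proposition 1

**(a)** Fix $u_0=b_0=0$. With $D$ as in (1), define
$$T_i(b)=-\log\Big(1+\frac{\mu((e^{u_i}-1)/D)}{\mu(1/D)}\Big),\qquad 1\le i\le m.$$
For complex arguments with $\|u_i\|\le1/100$ and $|b_i|\le1/10$, we have $|D-1|\le0.12$ and $|1/D-1|\le0.14$. Hence $|T_i(b)|\le1/50$. By Cauchy's estimate, $T$ is a contraction with constant $1/4$ on the polydisc of radius $1/50$. Its fixed point is a uniform limit of holomorphic iterates, so it is holomorphic in $u$.

At the fixed point, $\mu(e^{u_i+b_i}/D)=\mu(1/D)$ for $i=0,\dots,m$. Averaging with the weights $q_i$ shows that this common value is 1, which is (2). Therefore $\mu(\log D)-\sum_iq_ib_i$ extends $\Gamma_\mu$ holomorphically.

The extension is bounded by 1 and vanishes at $u=0$. The Schwarz lemma gives $|\Gamma_\mu|\le100\max_i\|u_i\|$. Since $F$ is holomorphic near 2, part (a) follows. Cauchy's estimate also gives
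$$|L_m^F(\mu;v)|\le Mr_0^{-m}\prod_i\|v_i\|.\tag{6}$$

**(b)** Add a common constant to the $b_i$ so that the numbers $w_i=q_ie^{b_i}$ sum to one. Take $u_i=t_iv_i$, with $t_0=0$, and compute Taylor series modulo $t_1^2,\dots,t_m^2$. Equations (1) and (2) become
$$D=1+\sum_iw_it_iv_i,\qquad w_i=\frac{q_i}{\mu((1+t_iv_i)/D)},\qquad\Gamma_\mu=\mu(\log D)-\sum_{i=0}^mq_i\log\frac{w_i}{q_i}.\tag{7}$$

Call a series *regular* if, for each set $I$, its coefficient of $\prod_{i\in I}t_i$ has the form (4), with partitions of $I$ and coefficients independent of $(\mu,v)$. Regular series are closed under sums, products and analytic functions.

Expanding $1/D$ writes the denominator in (7) as 1 plus constant multiples of
$$\Big(\prod_{j\in J}w_j\Big)\Big(\prod_{j\in B}t_j\Big)\,\mu\Big(\prod_{j\in B}v_j\Big),\qquad J\subset B,\quad B\ne\emptyset.$$
Its terms of a given degree involve only lower-degree terms of the $w_j$. Induction on the degree shows that each $w_i$ is regular. The same expansion applies to $\mu(\log D)$. So $\Gamma_\mu$ and $\Psi_\mu$ are regular, which proves (4).

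To isolate $a_{\mathsf p}$, take one unit circle for each block of $\mathsf p$, with uniform measure of mass $1/|\mathsf p|$. For a block $B$, let the functions $(v_i)_{i\in B}$ equal $\zeta,\dots,\zeta,\zeta^{1-|B|}$ on its circle and zero elsewhere. A nonempty product of distinct $v_i$ has nonzero mean exactly when its index set is a block. Thus $L_m^F=a_{\mathsf p}|\mathsf p|^{-|\mathsf p|}$, and (6) gives the bound.

**(c)** Choose $v_i$ with disjoint supports and $\mu(v_i)=1$, so that only the desired coefficient survives in (4). Modulo the $t_i^2$, we have $(D-1)^2=0$ and $t_iv_i(D-1)=0$. Put
$$z=1-\sum_iw_it_i,\qquad s=\sum_iq_it_i.$$
Then (7) gives $w_i=q_i/(z+t_i)$. Hence $1-z=s/z$, and so $z=\frac12(1+\sqrt{1-4s})$. Moreover,
$$\Gamma_\mu=1-z+\sum_{i=0}^mq_i\log(z+t_i)=1-z+\log z+\frac sz=2(1-z)+\log z.$$
As a function of $s$, the last expression vanishes at 0 and has derivative $1/z=\sum_{j\ge0}\mathrm{Cat}_js^j$. It therefore equals $\gamma(s)$. Finally, the coefficient of $t_1\cdots t_m$ in any analytic $f(s)$ is $q_1\cdots q_mf^{(m)}(0)$. ∎

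### B. Proofs of Lemma 1 and Proposition 2

**Lemma 1.** Let $|x|\le r$ on $\mathcal X$, with $r\ge1$. Put $h=1/(20r)$ and $w_j=e^{2hx_j}$, so that $|w_j-1|\le1/8$ on $\mathcal X$. For an integer $J$ chosen below, let $Y_R$ consist of the points
$$y_l=(R,0,\dots,0)+hl,\qquad l\in\{0,\dots,J\}^d.$$
Then $\|u_{y_l}\|\le\beta e^{-(R-r)^2}\le e^{-R^2/2}$ for large $R$. Also
$$u_{y_l}(x)=\beta e^{-|y_l|^2}g(x)\,w^l,\qquad g(x)=\exp\Big(2Rx_1-\sum_jx_j^2\Big).$$

Through $x_j=(\log w_j)/(2h)$, the function $e_\xi/g$ is holomorphic on the polydisc $|w_j-1|\le1/2$ and bounded there by $e^{C_1R}$. Its Taylor coefficient of $(w-1)^l$ has modulus at most $e^{C_1R}2^{l_1+\dots+l_d}$.

Truncate the series to $l\in\{0,\dots,J\}^d$ and write the result as $\sum_la_lw^l$. The error on $\mathcal X$ is at most $Ce^{C_1R}4^{-J}$, and $\sum_l|a_l|\le e^{C_1R}4^{d(J+1)}$. Since $\|g\|\le e^{2rR}$, a choice $J=\lceil C_2R\rceil$ gives
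$$\Big\|g\sum_la_lw^l-e_\xi\Big\|\le e^{-R}.$$
Set $c_{y_l}=a_le^{|y_l|^2}/\beta$. Then $\sum_y|c_y|\|u_y\|\le e^{2rR}(9/8)^{dJ}\sum_l|a_l|\le e^{CR}$. ∎

**Proposition 2.** Consider the mixed difference
$$\Delta_\mu(u)=\sum_{t\in\{0,1\}^m}(-1)^{m-\sum_it_i}\,\Psi_\mu(t_1u_1,\dots,t_mu_m).$$
Suppose that $\theta_i=\|u_i\|/r_0\le1/2$. The Taylor coefficient of $t^\alpha$ in $\Psi_\mu(t_1u_1,\dots,t_mu_m)$ is bounded by $M\prod_i\theta_i^{\alpha_i}$. The mixed difference is the sum of the coefficients with all $\alpha_i\ge1$. Hence
$$|\Delta_\mu(u)-L_m^F(\mu;u)|\le Mm2^m\big(\max_i\theta_i\big)\prod_i\theta_i.\tag{8}$$

Let $v_i=\sum_yc^{(i)}_yu_y$ be the approximation of $e_{\xi_i}$ from Lemma 1. By (3), the function
$$\mu\mapsto\sum_{y_1,\dots,y_m\in Y_R}c^{(1)}_{y_1}\cdots c^{(m)}_{y_m}\,\Delta_\mu(u_{y_1},\dots,u_{y_m})$$
belongs to $V_{n,R}$. By multilinearity and (8), it differs from $L_m^F(\mu;v)$ by at most $C^me^{-R^2/2+CmR}$. This is at most $C^me^{-R}$ once $R/m$ is large enough. By (6), replacing the $v_i$ by $e_{\xi_i}$ adds at most $Mr_0^{-m}m2^me^{-R}$. ∎

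### C. Proof of Theorem 1

Let $V$ be the closed complex span of $\{K_F(\cdot,\nu):\nu\in\mathcal T\}$. Call $n$ *good* if it satisfies the condition in Def. 2.

**Step 1: analytic continuation of the templates.** For a finite complex measure $\Lambda$ on $\mathbb P(\mathcal X)$, we claim that
$$\mathbf y\mapsto\int K_F(\mu,\nu_{\mathbf y})\,d\Lambda(\mu)\tag{9}$$
is real-analytic on $(\mathbb R^d)^n$.

Fix one $b_i$ in (1) to be zero. Since $0\le u_y\le\beta$, (2) gives $|b_i-b_j|\le\beta$ at the minimizer. The Hessian in $b$ is an average of covariance matrices of categorical distributions whose probabilities are at least $e^{-2\beta}/n$. In the remaining coordinates it is therefore bounded below, uniformly in $\mu$.

The objective is holomorphic and bounded on a complex neighborhood of $(\mathbf y,b)$, with radius and bound independent of $\mu$. The holomorphic implicit function theorem extends $K_F(\mu,\nu_{\mathbf y})$ to a complex neighborhood of $\mathbf y$, again with uniform radius and bound. Integration proves the claim.

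If $\Lambda$ annihilates $V$ and $n$ is good, then (9) vanishes on a set of positive measure, hence everywhere. By the Hahn–Banach theorem, $K_F(\cdot,\nu_{\mathbf y})\in V$ for all $\mathbf y$. Taking limits, $V_{n,R}\subset V$. Letting $R\to\infty$ in Prop. 2 gives
$$L_m^F(\cdot\,;e_{\xi_1},\dots,e_{\xi_m})\in V\tag{10}$$
for all frequencies and all $m<n$. This includes $m=0$, with $L_0^F=F(2)$.

**Step 2: derivatives of $F$.** Adding $t$ to one $u_i$ adds $t/n$ to $\Gamma_\mu$. Thus, for $m+j<n$,
$$L_{m+j}^F(\mu;v_1,\dots,v_m,1,\dots,1)=(-\epsilon/n)^j\,L_m^{F^{(j)}}(\mu;v_1,\dots,v_m).$$
Since $1=e_0$, (10) also holds for $F^{(j)}$ whenever $m+j<n$.

**Step 3: induction on the degree.** We show that $\prod_{i\le m}\mu(e_{\xi_i})\in V$ for every $m\ge0$ and all frequencies. By the chain rule,
$$\frac{d^m}{ds^m}F^{(j)}\big(2-\epsilon\gamma(s)\big)\Big|_{s=0}=\Big(Q_m\big(-\epsilon\tfrac d{dz}\big)F\Big)^{(j)}(2).$$
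Admissibility and analyticity provide a $j$ for which this is nonzero. Choose a good $n>m+j$.

By (4) and (5), $L_m^{F^{(j)}}$ is a nonzero multiple of the desired product, plus products of fewer than $m$ factors. Those factors again have the form $\mu(e_\xi)$, because $e_\xi e_{\xi'}=e_{\xi+\xi'}$. The shorter products belong to $V$ by induction, so the desired product does too.

These products span a unital algebra that is closed under conjugation and separates probability measures. The Stone–Weierstrass theorem shows that $V$ contains every continuous function. Taking real parts finishes the proof. ∎

### D. Proof of Theorem 2

**Upper bound.** Take $F(z)=z$, a large integer $m$, $n=m+1$ and $R=m^3$. Let $E_l$ be the supremum of the distances to $V_{n,R}$ of products of at most $l$ factors $\mu(e_{\xi_i})$ with $\sum_i|\xi_i|\le R$. The template at infinity gives the constant 2, so $E_0=0$.

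For $1\le l\le m$, the coefficient (5) at order $l$ has modulus at least $\epsilon n^{-l}$. There are at most $l^l$ other terms in (4), with coefficients bounded by $(Cl)^l$. Merging frequencies does not increase $\sum_i|\xi_i|$. Prop. 2 therefore gives
$$E_l\le e^{Cm\log m}\big(e^{-R}+E_{l-1}\big),\qquad\text{and hence}\qquad E_m\le e^{Cm^2\log m-m^3}.\tag{11}$$

For $\Phi\in\mathcal L$, put $\psi(x_1,\dots,x_m)=\Phi(\frac1m\sum_i\delta_{x_i})$. For $d\ge2$, the empirical measure $\hat\mu_m$ of $m$ independent draws satisfies $\mathbb EW_1(\hat\mu_m,\mu)\le Cm^{-1/d}\log m$, uniformly over $\mathbb P(\mathcal X)$ [8, Thm. 1]. Thus
$$\Big|\Phi(\mu)-\int\psi\,d\mu^{\otimes m}\Big|\le Cm^{-1/d}\log m.$$

Embed $\mathcal X$ isometrically in the torus $(\mathbb R/4r\mathbb Z)^d$, with $r$ as in Section B. The function $\psi$ is 1-Lipschitz for the average of the $m$ distances. Extend it to the $m$-th power of the torus, preserving this property and the bound $|\psi|\le1$. Convolve each of the $dm$ coordinates with the Fejér kernel of degree $m$. This changes $\psi$ by at most $C(\log m)/m$.

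The resulting trigonometric polynomial has at most $(2m+1)^{dm}$ terms, with coefficients bounded by 1 and $\sum_i|\xi_i|\le Cm^2\le R$. Integrating it against $\mu^{\otimes m}$ and using (11), we get
$$\operatorname{dist}(\Phi,V_{n,R})\le Cm^{-1/d}\log m.$$

Take real parts. For fixed $m$, the coefficients of our approximants are bounded uniformly in $\Phi$. So $\infty$ can be replaced by one sufficiently distant point, at an extra error of $1/m$.

The number of templates is at most $(|Y_R|+1)^{m+1}\le e^{Cm\log m}$. Choose $m=\lfloor c\log N/\log\log N\rfloor$. The error is then at most $C(\log N)^{-1/d}(\log\log N)^{1+1/d}$, and $1+1/d\le3/2$.

**Lower bound.** This is a standard packing argument. Let $J=\lceil8\log N\rceil+1$. Choose $J$ pairs of points in $\mathcal X$, with all $2J$ points at mutual distance at least $cJ^{-1/d}$. Each word in $\{0,1\}^J$ selects one point from each pair, and hence a uniform measure.

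The Gilbert–Varshamov bound gives at least $e^{J/8}>N$ words at mutual Hamming distance at least $J/4$. The corresponding measures $\mu_\omega$ are $\delta$-separated in $W_1$, where $\delta=cJ^{-1/d}/4$. We may assume $\delta\le1$.

There is a nonzero real vector $(\alpha_\omega)$ with $\sum_\omega\alpha_\omega f_i(\mu_\omega)=0$ for all $i$. The values $\Phi(\mu_\omega)=\frac\delta2\operatorname{sign}\alpha_\omega$ extend to some $\Phi\in\mathcal L$. Pairing with $\alpha$ shows that $\Phi$ is at distance at least $\delta/2$ from the span of the $f_i$. ∎

### E. Proof of Theorem 3

Suppose that $K_F$ is conditionally positive definite on the two-atom measures in $\mathbb P(\mathcal X)$.

**Step 1: positivity propagates.** A real-analytic symmetric kernel $K$ on $\mathbb R^l\times\mathbb R^l$ that is positive definite on a nonempty open set $U$ is positive definite everywhere. This is known (see [16]), and we include a proof.

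Take a large closed ball whose interior meets $U$. Choose a bounded convex complex neighborhood $\Omega$ of the ball, symmetric under conjugation, such that $K$ is holomorphic and bounded on $\Omega\times\Omega$. The kernel $K(x,\bar x')$ defines a bounded operator $T$ on the space of square-integrable holomorphic functions on $\Omega$. If $\rho_x$ are the reproducing kernels of this space, then $K(x,x')=\langle T\rho_{x'},\rho_x\rangle$ for real $x,x'$. By the identity theorem, the $\rho_x$ with $x\in U\cap\Omega$ span a dense subspace. Thus $T\ge0$, as required.

The same holds for conditional positivity, by applying this to $K(x,x')-K(x,x_0)-K(x_0,x')+K(x_0,x_0)$ with $x_0\in U$.

**Step 2: two atoms.** Fix $0<p<1/2$. A coupling of $p\delta_{x_1}+(1-p)\delta_{x_0}$ and $p\delta_{y_1}+(1-p)\delta_{y_0}$ is determined by its mass $pa$ at $(x_1,y_1)$, where $a\in[0,1]$. Its relative entropy is
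$$I_p(a)=pa\log\frac ap+2p(1-a)\log\frac{1-a}{1-p}+(1-2p+pa)\log\frac{1-2p+pa}{(1-p)^2}.$$
Put $\chi_p(u)=\max_a\{pau-I_p(a)\}$. We have $I_p''>0$ on $(0,1)$, with infinite slopes at the endpoints. Hence $\chi_p$ is real-analytic on $\mathbb R$. With $u_{ij}=\beta k(x_i,y_j)$,
$$\mathcal S=2-\epsilon\big[p(u_{10}+u_{01})+(1-2p)u_{00}+\chi_p(u_{11}+u_{00}-u_{10}-u_{01})\big].$$

By Step 1, conditional positivity holds for all positions of the atoms in $\mathbb R^d$. Send a common atom $x_0=y_0$ to infinity and place the other atoms on a line. It follows that $h(s-s')$ is conditionally positive definite on $\mathbb R$, where
$$h(s)=F\big(4p-\epsilon\chi_p(\beta+\beta e^{-s^2})\big)-F\big(4p-\epsilon\chi_p(\beta)\big).$$
Since $h$ vanishes at infinity, it is positive definite. Indeed, coefficients with sum $A$ can be balanced by $J$ remote, mutually distant points with coefficients $-A/J$. Their limiting contribution is $A^2h(0)/J$, which tends to zero with $1/J$.

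**Step 3: the imaginary axis.** By Bochner's theorem, $h$ is the Fourier transform of a finite positive measure $\eta$. If such a transform is holomorphic near zero, it is given by its Fourier integral in a horizontal strip. The purely imaginary boundary points of the maximal strip, if any, are singularities [13, Thm. 7.1.1].

Our formula for $h$ is holomorphic near the whole imaginary axis, since $F$ and $\chi_p$ are real-analytic on $\mathbb R$. Hence $H_p(t):=h(\mathrm it)=\int e^{-t\omega}\,d\eta(\omega)$ for all real $t$. The Cauchy–Schwarz inequality gives
$$H_p\ge0,\qquad H_p(t)^2\le H_p(t-\delta)H_p(t+\delta)\quad\text{for all }t,\delta.\tag{12}$$

**Step 4: the limit $p\to0$.** Uniformly in $a$,
$$I_p(a)/p=a\log(1/p)+a\log a+2(1-a)\log(1-a)+a+O(p).$$
Thus $\chi_p(\log(1/p)+v)/p=\varphi(v)+O(p)$ uniformly in $v$, where
$$\varphi(v)=\max_{0\le a\le1}\{av-a\log a-2(1-a)\log(1-a)-a\}.$$
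This function is 1-Lipschitz, tends to 0 at $-\infty$, and equals $v+O(1)$ at $+\infty$. In particular, $\chi_p(\beta)=o(p)$.

For small $p$, define $A_p$ and $t_p>0$ by $A_p=\beta e^{t_p^2}=\log(1/p)-\beta$. At $t=t_p+v/(2t_pA_p)$ we have $\beta+\beta e^{t^2}=\log(1/p)+v+o(1)$. Write $F(z)=F(0)+c_0z^j+O(z^{j+1})$ with $c_0\ne0$ and $j\ge1$. Then
$$p^{-j}H_p\Big(t_p+\frac v{2t_pA_p}\Big)\longrightarrow H(v):=c_0\big[(4-\epsilon\varphi(v))^j-4^j\big].$$

The limit satisfies (12), tends to zero at $-\infty$, and is not identically zero. Choose $v_0$ and $\delta>0$ with $H(v_0)<H(v_0+\delta)$. By (12), $H(v_0)>0$, and the ratios $H(v_0+(l+1)\delta)/H(v_0+l\delta)$ are nondecreasing in $l\ge0$. So $H$ grows exponentially along this progression. Its formula gives $H(v)=O(v^j)$, a contradiction. ∎

### F. Proof of Theorem 4

**(a)** By the Hahn–Banach theorem, $k$ is characteristic exactly when $\mathcal H+\mathbb R$ is dense in $C(\mathcal X)$. On Dirac masses,
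$$\mathcal S_\epsilon(\delta_{\phi(x)},\nu)=1+\int\|h\|_{\mathcal H}^2\,d\nu(h)-2\int h(x)\,d\nu(h),$$
which belongs to $\mathcal H+\mathbb R$. This proves necessity.

Conversely, let $V$ be the closed span. The template $\delta_0$ gives the constant 1. For $\nu=q_0\delta_0+\sum_{i\ge1}q_i\delta_{h_i}$, the semi-dual formula gives
$$\mathcal S_\epsilon(\phi_*\mu,\nu)=1+\sum_iq_i\|h_i\|_{\mathcal H}^2-\epsilon\Gamma_\mu(0,\beta h_1,\dots,\beta h_m).$$
So $V$ contains $\mu\mapsto\Gamma_\mu(0,u_1,\dots,u_m)$ for all $u_i\in\mathcal H+\mathbb R$, and by continuity for all $u_i\in C(\mathcal X)$.

Take $F(z)=z$. By (8), $t^{-m}\Delta_\mu(tv)\to L_m^F(\mu;v)$ uniformly in $\mu$ as $t\to0$. Hence $L_m^F(\cdot\,;v)\in V$. Since (5) is nonzero, induction on $m$ puts all products $\prod_i\mu(v_i)$ in $V$. The Stone–Weierstrass theorem applies.

**(b)** Let $\Lambda$ annihilate the span, take $q_1=\dots=q_m=1/n$ with $n>m$, and put $\Psi=\int\Psi_\mu\,d\Lambda(\mu)$. This function is holomorphic and bounded near zero. By (3), it vanishes whenever each argument is 0 or $u_y$ with $|y|$ large.

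Fix such arguments $u_2,\dots,u_m$. The derivative in the first argument at zero is a finite measure $\rho$ on $\mathcal X$. Taylor's theorem gives $|\rho(u_y)|\le C\|u_y\|^2$ for large $|y|$. Matérn kernels satisfy $\kappa(z)=O(e^{-3a|z|/4})$, so $(\kappa*\rho)(y)=O(e^{-3a|y|/2})$. Thus $\hat\kappa\hat\rho$ extends holomorphically to $|\operatorname{Im}\xi|<3a/2$.

If $\rho\ne0$, the entire function $t\mapsto\hat\rho(t\theta)$ is not identically zero for some unit vector $\theta$. Then $(a^2+t^2)^{-s}$ extends meromorphically across $t=\mathrm ia$. This is impossible when $s$ is not an integer, so $\rho=0$.

For any continuous $v_1$, the derivative $\partial_t\Psi(tv_1,u_2,\dots,u_m)|_{t=0}$ therefore has the same holomorphy and vanishing properties in the remaining variables. Repeating the argument gives $\int L_m^F(\mu;v)\,d\Lambda(\mu)=0$ for all continuous $v_i$. By the Hahn–Banach theorem, (10) holds for every $n$. Steps 2 and 3 of Section C now apply unchanged. ∎

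### G. Proof of Theorem 5

Let $\mathcal R$ and $\mathcal R_N$ be the population and empirical hinge risks. Put $A=N^{1/5}$, $J=\lceil\sqrt N\rceil$ and $B=\sup|K_F|$.

Each $f\in\mathcal F_N$ is a convex combination of the $2N$ functions $\pm AK_F(\cdot,\nu_i)$. Following Maurey's sampling argument, draw $J$ of them independently with these weights and average. The pointwise variance is at most $A^2B^2/J$. Hence some such average $g$ satisfies
$$|\mathcal R(f)-\mathcal R(g)|+|\mathcal R_N(f)-\mathcal R_N(g)|\le2AB/\sqrt J.$$

There are at most $(2N)^J$ choices of indices and signs for $g$. Fix one and condition on the at most $J$ triples it uses. For $N\ge2J$, Hoeffding's inequality applied to the other triples gives
$$|\mathcal R_N(g)-\mathcal R(g)|\le(1+AB)(J/N+t)$$
with probability at least $1-2e^{-Nt^2}$. Take $t^2=2J\log(2N)/N$. A union bound and the Borel–Cantelli lemma give, almost surely,
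$$\sup_{f\in\mathcal F_N}|\mathcal R_N(f)-\mathcal R(f)|=O\big(N^{-1/20}\sqrt{\log N}\big).$$

Almost surely, the templates are dense in the support of their law. By continuity of $K_F$ and Thm. 1, the increasing union of the $\mathcal F_N$ is then dense in $C(\mathbb P(\mathcal X))$. It is therefore dense in $L^1$ of the input law.

It follows that $\mathcal R(f_N)$ converges almost surely to the infimum of $\mathcal R$ over all measurable functions. The excess misclassification probability is at most the excess hinge risk [19], which proves the theorem. ∎
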